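# The limiting normal cone of the total variation complementarity set in dimension at least three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the graph of the subdifferential of the total variation on $H_0^1(\Omega)$. For bounded, connected, open sets $\Omega\subset\mathbb R^d$ with $d\ge3$, we determine its limiting normal cone at every point. We also determine the limiting subdifferentials of all scalarizations of the associated solution operator. The formulas are nonlocal and contain an explicit additional term on the rigid zone. For $d=2$ they remain upper estimates, and the subdifferential estimate can be strict. For every $d\ge2$, the solution operator fails to be directionally differentiable on a dense subset of $H^{-1}(\Omega)$.

**Keywords:** limiting normal cone, total variation, Mosolov problem, homogenization, directional differentiability

**MSC:** 49J53, 49J40, 35B27

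## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be nonempty, open and bounded, and put $V:=H_0^1(\Omega)$. The subject of this paper is the non-convex set

$$\mathbb K:=\{(y,-\operatorname{div}q)\in V\times V^*:\ |q|\le1,\ q\cdot\nabla y=|\nabla y|\text{ a.e.}\}.$$

It encodes the complementarity between $|\nabla y|$ and $1-|q|$ in the problem

$$\text{Minimize}\quad \frac12\int_\Omega|\nabla y|^2\,dx+\int_\Omega|\nabla y|\,dx-\langle u,y\rangle\quad\text{w.r.t. }y\in V.\tag{1.1}$$

This is a basic variational inequality of the second kind. For $d=2$ it models viscoplastic pipe flow [Mosolov, Miasnikov, 1965]. Its solution operator $S:V^*\to V$ is 1-Lipschitz, and $y=S(u)$ holds if and only if $(y,u+\Delta y)\in\mathbb K$. We write $\mathcal Q(u)$ for the set of all fields $q$ that occur in this inclusion. The set $\{\nabla y=0\}$ is called the rigid zone.

Limiting variational calculus gives optimality conditions for the control problem

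$$\text{Minimize}\quad J(S(u),u)\quad\text{such that }u\in U_{\rm ad}\subset L^2(\Omega).\tag{1.2}$$

They involve the limiting normal cone $\mathcal N_{\mathbb K}$ or, in a sharper form, the limiting subdifferential of

$$F_g(u):=\langle g,S(u)\rangle,\qquad g\in V^*.$$

To know what these conditions say, one has to compute these objects.

For the obstacle problem, this task was taken up in [Harder, Wachsmuth, 2017], see also [Harder, 2021]. Using the perforated domains of [Cioranescu, Murat, 1997], they characterized the limiting normals whose first component lies in a suitable $L^p(\Omega)$. Generalized derivatives of the obstacle problem are described in [Rauls, Wachsmuth, 2018], and gradient constraints are considered in [Hintermüller, Surowiec, 2011].

Less is known about (1.1), for which the polyhedricity theory of [Mignot, 1976] is not available. Optimality systems for variational inequalities of the second kind were obtained by regularization in [De los Reyes, 2011]. Directional differentiability has been studied under structural assumptions, see [De los Reyes, Meyer, 2016] for the functional $\int|y|$ and [Christof, 2018] for (1.1). To our knowledge, neither a formula for $\mathcal N_{\mathbb K}$ nor a counterexample to directional differentiability has been given.

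We now describe the results. Fix $\bar u\in V^*$ and put $\bar y:=S(\bar u)$, $\bar\xi:=\bar u+\Delta\bar y$. For $q\in\mathcal Q(\bar u)$ and $w\in V$ let

$$\kappa:=|\nabla\bar y|+1-|q|^2,\qquad E_q(w):=\frac{|q|^2|\nabla w|^2-(q\cdot\nabla w)^2}{\kappa},$$

with the conventions $0/0=0$, $c/0=\infty$ for $c>0$, and $0\cdot\infty=0$. Let

$$\mathcal T:=\{\Phi\in C^1(\mathbb R^2):\ \nabla\Phi\text{ is bounded},\ \Phi(0,0)=0,\ 0\le\partial_2\Phi\le1\},$$

and define, for $\nu\in V^*$,

$$\Lambda_q(\nu,w):=\sup_{\Phi\in\mathcal T}\Big\{\langle\nu,\Phi(\bar y,w)\rangle+\int_\Omega\partial_2\Phi(\bar y,w)\,E_q(w)\,dx\Big\}\in[0,\infty].$$

If $d\ge3$ and $\Omega$ is connected, Theorem 5.2 states that

$$\begin{aligned}(\nu,w)\in\mathcal N_{\mathbb K}(\bar y,\bar\xi)&\iff\Lambda_q(\nu,w)<\infty&&\text{for some }q\in\mathcal Q(\bar u),\\ w\in\partial F_g(\bar u)&\iff\Lambda_q(-\Delta w-g,w)=0&&\text{for some }q\in\mathcal Q(\bar u).\end{aligned}\tag{1.3}$$

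No regularity of $\partial\Omega$, of the data or of the rigid zone is assumed.

A formal pointwise calculation predicts an adjoint differential equation outside the rigid zone, and $\nabla w=0$ on $\{|q|<1\}$. By (1.3), both predictions are false. Only averages of the adjoint equation over the level sets of $(\bar y,w)$ survive, and only as inequalities. On the rigid zone, the constraint $\nabla w=0$ is replaced by the finite conductivity $(I-q\otimes q)/(1-|q|^2)$.

For $d=2$, the implications "$\Rightarrow$" in (1.3) still hold, but the second one cannot be reversed in general. For all $d\ge2$, our construction shows that $S$ is not directionally differentiable on a dense subset of $V^*$ (Theorem 6.1). Thus Mignot's differentiability theorem has no counterpart for (1.1).

Section 2 collects preliminaries. Section 3 proves the upper estimate, and Section 4 constructs normals by lamination. The tools in these two sections are the div-curl lemma and laminates, see [Murat, Tartar, 1997]. In Section 5 we concentrate the multiplier on small balls, following [Harder, Wachsmuth, 2017], and join the balls by thin wires according to an optimal transport plan. That thin fibres create nonlocal effects is known from [Bellieud, Bouchitté, 1998; Camar-Eddine, Seppecher, 2002]. Section 6 treats directional differentiability.

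## 2. Preliminaries

We write $|D|$ for the Lebesgue measure of $D$ and $\|\cdot\|_D$ for the norm of $L^2(D)$. The norm of $V$ is $\|\nabla\cdot\|_\Omega$. Pointwise statements hold almost everywhere.

Put $\rho_B:=1_B/|B|$. If $U\subset\mathbb R^d$ is open and connected and $B,B'\subset U$ are balls or spherical shells, then there is $\sigma\in L^2(\mathbb R^d)^d$ with

$$-\operatorname{div}\sigma=\rho_B-\rho_{B'}\ \text{ in }\mathbb R^d,\qquad\sigma=0\ \text{ outside }U.\tag{2.1}$$

For nested sets, solve a Neumann problem on the larger one and extend the gradient by zero. The general case follows by using a finite chain of balls.

### 2.1. Normals and subgradients

We use the Fréchet and limiting normal cones $\widehat{\mathcal N},\mathcal N$ and subdifferentials $\hat\partial,\partial$ of [Mordukhovich, 2006]. Thus $w\in\hat\partial F(u)$ means

$$F(v)\ge F(u)+\langle v-u,w\rangle-o(\|v-u\|).$$

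The limiting objects consist of the weak sequential limits of the Fréchet objects at strongly convergent base points.

The map $u\mapsto(y,\xi):=(S(u),u+\Delta S(u))$ is bi-Lipschitz onto $\mathbb K$. For $g=-\Delta w-\nu$, its increments satisfy

$$\langle\nu,\delta y\rangle+\langle\delta\xi,w\rangle=\langle\delta u,w\rangle-\langle g,\delta y\rangle.$$

Hence $(\nu,w)\in\widehat{\mathcal N}_{\mathbb K}(y,\xi)$ is equivalent to $w\in\hat\partial F_g(u)$. Consequently, $(-\Delta w-g,w)\in\mathcal N_{\mathbb K}(\bar y,\bar\xi)$ holds if and only if there are sequences with

$$u_n\to\bar u,\qquad g_n\rightharpoonup g,\qquad w_n\rightharpoonup w,\qquad w_n\in\hat\partial F_{g_n}(u_n).\tag{2.2}$$

The inclusion $w\in\partial F_g(\bar u)$ means that (2.2) is possible with $g_n=g$.

### 2.2. Regular right-hand sides

For $a\in\mathbb R^d\setminus\{0\}$ let

$$A(a):=I+\frac1{|a|}\Big(I-\frac{a\otimes a}{|a|^2}\Big).$$

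We call $u\in V^*$ *regular* if $|\nabla S(u)|\ge c$ for some $c>0$. In this case, $L_ug\in V$ denotes the solution $w$ of $-\operatorname{div}(A(\nabla S(u))\nabla w)=g$. Note that $\|L_u\|\le1$.

**Lemma 2.1.** If $u$ is regular, then $F_g$ is Fréchet differentiable at $u$ with derivative $L_ug$.

*Proof.* Let $y=S(u)$, $q=\nabla y/|\nabla y|$, $t_n\downarrow0$ and $\|h_n\|=1$. Take $q_n\in\mathcal Q(u+t_nh_n)$ and put

$$\delta_n:=\frac{S(u+t_nh_n)-y}{t_n},\qquad r_n:=\frac{q_n-q}{t_n}-(A(\nabla y)-I)\nabla\delta_n.$$

Use Taylor's formula where $t_n|\nabla\delta_n|\le c/2$, and $|q_n-q|\le2$ elsewhere. This gives $|r_n|\le C\min(|\nabla\delta_n|,t_n|\nabla\delta_n|^2)$. Since $\|\delta_n\|\le1$, the sequence $r_n$ is bounded in $L^2$ and tends to zero in $L^1$. Thus $r_n\rightharpoonup0$ in $L^2$. Testing $h_n=-\operatorname{div}(A(\nabla y)\nabla\delta_n+r_n)$ with $L_ug$ yields $\langle h_n,L_ug\rangle-\langle g,\delta_n\rangle\to0$. ∎

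We define

$$\mathcal G:=\{(u,g,w):\ \text{there are regular }u_n\to u\text{ with }L_{u_n}g\rightharpoonup w\}.$$

All elements of $\mathcal G$ satisfy $\|w\|\le\|g\|$.

**Lemma 2.2.** Let $(u_k,g_k,w_k)\in\mathcal G$ with $u_k\to\bar u$, $g_k\rightharpoonup g$ and $w_k\rightharpoonup w$. Then $(-\Delta w-g,w)\in\mathcal N_{\mathbb K}(\bar y,\bar\xi)$. If $g_k\to g$, then $(\bar u,g,w)\in\mathcal G$ and $w\in\partial F_g(\bar u)$.

*Proof.* The weak topology is metrizable on bounded subsets of $V$. A diagonal choice gives regular $v_k\to\bar u$ with $L_{v_k}g_k\rightharpoonup w$, so (2.2) holds by Lemma 2.1. If $g_k\to g$, then also $L_{v_k}g\rightharpoonup w$. ∎

### 2.3. A Lusin theorem for gradients

We use the following form of [Alberti, 1991, Theorem 1]. For $f\in L^2(\Omega)^d$ and $\varepsilon\in(0,1)$ there is $v\in C_c^1(\Omega)$ with

$$|\{\nabla v\ne f\}|\le\varepsilon|\Omega|,\qquad\|\nabla v\|_\Omega\le C_d\,\varepsilon^{-1/2}\|f\|_\Omega.$$

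Compact support is obtained by applying the theorem on a large open set $\Omega'\Subset\Omega$.

**Lemma 2.3.**

(a) If $y_k\in V$ and $\|a_k-\nabla y_k\|_\Omega\to0$, then there are $y_k'\in C_c^1(\Omega)$ with $y_k'-y_k\to0$ in $V$ and $|\{\nabla y'_k\neq a_k\}|\to0$.

(b) If $y\in C_c^1(\Omega)$ and $O\subset\Omega$ is open, then there is $\hat y\in V$ with $\|\hat y-y\|\le2|O|^{1/2}$, $\nabla\hat y=\nabla y$ outside $O$, and $|\nabla\hat y|\ge1$ on $O$.

*Proof.* (a) By density we may assume $y_k\in C_c^\infty(\Omega)$. For large $k$, apply Alberti's theorem to $f=a_k-\nabla y_k$ with $\varepsilon=\|f\|_\Omega+1/k$.

(b) Put $O':=O\cap\{|\nabla y|<1\}$ and $\hat y:=y+2\operatorname{dist}(\cdot,\mathbb R^d\setminus O')$. ∎

## 3. The upper estimate

We have no formula for the Fréchet normals at a general point, so we first replace them by adjoint states of smooth problems. For $\gamma>0$, let $S_\gamma$ be the solution operator of (1.1) with the second integrand replaced by $(|\nabla y|^2+\gamma^2)^{1/2}$. It is 1-Lipschitz, and strong convexity gives

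$$\|S_\gamma(u)-S(u)\|^2\le\gamma|\Omega|\qquad\forall u\in V^*.\tag{3.1}$$

The new integrand has a bounded continuous Hessian. By dominated convergence, $S_\gamma$ is Gâteaux differentiable, and its derivative is the solution operator of the linearized equation.

**Lemma 3.1.** Suppose that (2.2) holds. Then, with the same $g_n$, there are $\gamma_n\downarrow0$ and new sequences $u_n\to\bar u$, $w_n\rightharpoonup w$ such that

$$-\operatorname{div}((I+H_n)\nabla w_n)=g_n,\tag{3.2}$$

where

$$y_n:=S_{\gamma_n}(u_n),\quad f_n:=(|\nabla y_n|^2+\gamma_n^2)^{1/2},\quad q_n:=\frac{\nabla y_n}{f_n},\quad H_n:=\frac{I-q_n\otimes q_n}{f_n}.$$

*Proof.* It suffices to approximate a single $w\in\hat\partial F_g(u)$. Given $\varepsilon>0$, choose $r\in(0,\varepsilon)$ such that $F_g(v)-F_g(u)-\langle v-u,w\rangle\ge-\varepsilon r$ for $\|v-u\|\le r$. By (3.1), for all small $\gamma$ the point $u$ minimizes $v\mapsto\langle g,S_\gamma(v)\rangle-\langle v,w\rangle$ on this ball up to $2\varepsilon r$. Ekeland's principle gives $v$ with $\|v-u\|\le r/2$ at which the Gâteaux derivative has norm at most $4\varepsilon$. Since $S_\gamma'(v)$ is symmetric, this means $\|S'_\gamma(v)g-w\|\le4\varepsilon$. ∎

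By (3.1) we have $y_n\to\bar y$, and therefore $-\operatorname{div}q_n=u_n+\Delta y_n\to\bar\xi$ in $V^*$. After passing to a subsequence, $y_n$, $\nabla y_n$ and $w_n$ converge a.e., and $q_n\rightharpoonup q$ weakly-$*$ in $L^\infty$. On $\{\nabla\bar y\ne0\}$ we have $q_n\to\nabla\bar y/|\nabla\bar y|$ a.e. Hence $q\in\mathcal Q(\bar u)$. By (3.2), the densities

$$e_n:=(I+H_n)\nabla w_n\cdot\nabla w_n$$

are bounded in $L^1(\Omega)$. The next lemma is the origin of the term $E_q$.

**Lemma 3.2.** If $0\le\omega_n\le1$ and $\omega_n\to\omega$ a.e., then

$$\liminf_{n\to\infty}\int_\Omega\omega_ne_n\,dx\ge\int_\Omega\omega\,\big(|\nabla w|^2+E_q(w)\big)\,dx.$$

*Proof.* Put $b_n:=\nabla w_n$, $\alpha_n:=q_n\cdot b_n$ and $r_n:=b_n-\alpha_nq_n$. Define $b,\alpha,r$ in the same way from $w$ and $q$. For $\varphi\in C_c^\infty(\Omega)$ we can pass to the limit in

$$\int\varphi\alpha_n\,dx=\langle-\operatorname{div}q_n,\varphi w_n\rangle-\int w_nq_n\cdot\nabla\varphi\,dx.$$

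This shows $\alpha_n\rightharpoonup\alpha$ in $L^2$. From $|q_n|\le1$ we get $|r_n|^2\le|b_n|^2-\alpha_n^2$, and thus

$$e_n\ge|b_n|^2+|r_n|^2/f_n.\tag{3.3}$$

Fix $\zeta\in L^\infty(\Omega)^d$. We bound $e_n$ from below by functions that converge weakly in $L^1$.

On $\mathcal I:=\{\nabla\bar y\ne0\}$ we have $r_n\rightharpoonup r$ and $f_n\to\kappa$ in $L^2$. By (3.3),

$$e_n\ge2b\cdot b_n-|b|^2+2\zeta\cdot r_n-f_n|\zeta|^2\ \rightharpoonup\ |b|^2+2\zeta\cdot r-\kappa|\zeta|^2.$$

On $\mathcal A:=\{\nabla\bar y=0\}$ we have $f_n\to0$ in $L^2$. By (3.3) and the Cauchy–Schwarz inequality, $r_n\to0$ in $L^1(\mathcal A)$. Hence $\alpha_nq_n\rightharpoonup b$ and $(\alpha_n-\alpha)(q_n-q)\rightharpoonup r$ in $L^2(\mathcal A)$. We now use $e_n\ge\alpha_n^2=2\alpha\alpha_n-\alpha^2+(\alpha_n-\alpha)^2$ and $|q_n-q|^2\le1-2q_n\cdot q+|q|^2$ to obtain

$$\begin{aligned}e_n&\ge2\alpha\alpha_n-\alpha^2+2(\alpha_n-\alpha)\,\zeta\cdot(q_n-q)-|\zeta|^2(1-2q_n\cdot q+|q|^2)\\&\rightharpoonup\alpha^2+2\zeta\cdot r-\kappa|\zeta|^2.\end{aligned}$$

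Multiply these inequalities by $\omega_n$ and integrate. The right-hand sides converge by Egorov's theorem and equi-integrability. Then choose $\zeta=1_{\{|b|\le m\}}\,r/(\kappa+1/m)$ and let $m\to\infty$. Monotone convergence gives

$$\liminf\int_\Omega\omega_ne_n\,dx\ge\int_{\mathcal I}\omega\Big(|b|^2+\frac{|r|^2}\kappa\Big)dx+\int_{\mathcal A}\omega\Big(\alpha^2+\frac{|r|^2}\kappa\Big)dx.$$

Both brackets equal $|b|^2+E_q(w)$, because $|q|=1$ on $\mathcal I$ and $\kappa=1-|q|^2$ on $\mathcal A$. ∎

**Theorem 3.3.** Both implications "$\Rightarrow$" in (1.3) hold for every bounded open $\Omega\subset\mathbb R^d$, $d\ge2$.

*Proof.* We use the sequences above and put $\nu=-\Delta w-g$. For $\Phi\in\mathcal T$ let $z_n:=\Phi(y_n,w_n)$ and $z:=\Phi(\bar y,w)$. Testing (3.2) with $z_n$ gives

$$\langle g_n,z_n\rangle=\int\partial_2\Phi(y_n,w_n)\,e_n\,dx+\int\partial_1\Phi(y_n,w_n)\,(I+H_n)\nabla y_n\cdot\nabla w_n\,dx.$$

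We have $H_n\nabla y_n\cdot\nabla y_n=\gamma_n^2|\nabla y_n|^2/f_n^3\le\gamma_n$. By the Cauchy–Schwarz inequality for $H_n$, the contribution of $H_n$ to the last integral tends to zero. Lemma 3.2 yields

$$\liminf\langle g_n,z_n\rangle\ge\langle-\Delta w,z\rangle+\int\partial_2\Phi(\bar y,w)E_q(w)\,dx.$$

On the other hand, $z_n\rightharpoonup z$, so $\langle g_n,z_n\rangle=\langle g,z\rangle+\langle g_n-g,z_n-z\rangle+o(1)$. Moreover,

$$\nabla(z_n-z)=\partial_2\Phi(y_n,w_n)\nabla(w_n-w)+o(1)\quad\text{in }L^2.$$

Together, these facts give

$$\Lambda_q(\nu,w)\le\limsup\|g_n-g\|\,\|w_n-w\|.$$

The right-hand side is finite, and it vanishes if $g_n=g$. ∎

**Corollary 3.4.** Let $d\ge2$, let $J:V\times L^2(\Omega)\to\mathbb R$ be continuously differentiable, and let $U_{\rm ad}$ be closed and convex. For every local minimizer $\bar u$ of (1.2) there are $p\in V$ and $q\in\mathcal Q(\bar u)$ with

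$$-J_u(\bar y,\bar u)-p\in\mathcal N_{U_{\rm ad}}(\bar u),\qquad\Lambda_q(-\Delta p-J_y(\bar y,\bar u),p)=0.$$

*Proof.* Put $g:=J_y(\bar y,\bar u)$. The function $u\mapsto J(S(u),u)-F_g(u)$ on $L^2(\Omega)$ has the strict derivative $J_u(\bar y,\bar u)$ at $\bar u$. The sum and chain rules for Lipschitz functions [Mordukhovich, 2006, Sections 3.2 and 5.1] give $p\in\partial F_g(\bar u)$ satisfying the first condition. Now apply Theorem 3.3. ∎

## 4. Laminates in the rigid zone

In this section $d\ge2$ is arbitrary. We consider the following sets of quadruples $(a,q,b,\eta)\in(\mathbb R^d)^4$:

$$\begin{aligned}Z&:=\{a\ne0,\ q=a/|a|,\ \eta=A(a)b\},\\ Z_1&:=\{a=0,\ |q|\le1,\ b=(1-|q|^2)\eta+(q\cdot\eta)q\},\\ Z_0&:=\{a=q=b=0\},\end{aligned}$$

and $\widehat Z:=Z\cup Z_1\cup Z_0$. The set $Z$ describes the adjoint equation at regular points. The other two sets arise from it by lamination.

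**Lemma 4.1.** For every $z=(a,q,b,\eta)\in\widehat Z$ there are $z^\pm\in\overline Z$, $\vartheta\in[0,1]$ and orthogonal unit vectors $\tau,\tau'$ such that

$$z=\vartheta z^++(1-\vartheta)z^-,\qquad z^+-z^-=(0,\lambda\tau,\lambda'\tau',0),$$

with scalars $|\lambda|\le2$ and $|\lambda'|\le2|\eta|$.

*Proof.* For $z\in Z$ take $z^\pm=z$. For a unit vector $m$, letting $t\downarrow0$ in $(tm,m,A(tm)^{-1}\eta,\eta)$ shows

$$(0,m,(\eta\cdot m)m,\eta)\in\overline Z.\tag{4.1}$$

For $z\in Z_0$ use (4.1) with $m=\pm\tau$, where $\tau\perp\eta$, and $\vartheta=1/2$.

For $z\in Z_1$ write $\eta=|\eta|\tau$ and $q=r\tau+r'\tau'$. Put $s:=(1-r'^2)^{1/2}\ge|r|$ and choose $\vartheta$ with $(2\vartheta-1)s=r$. Use (4.1) with $m^\pm=r'\tau'\pm s\tau$. The weighted mean of $m^\pm$ is $q$. The third components are $|\eta|(s^2\tau\pm sr'\tau')$, and their weighted mean is

$$|\eta|(s^2\tau+rr'\tau')=(1-|q|^2)\eta+(q\cdot\eta)q=b.\qquad∎$$

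**Theorem 4.2.** Let $y,w\in V$ and $q,\eta\in L^2(\Omega)^d$ satisfy $z:=(\nabla y,q,\nabla w,\eta)\in\widehat Z$ a.e. Then

$$(-\operatorname{div}(\nabla y+q),\ -\operatorname{div}\eta,\ w)\in\mathcal G.$$

*Proof.* **Step 1** (Lamination). Choose $\widehat Z$-valued functions $z_k\to z$ in $L^2$ that are constant on each of finitely many disjoint open cubes in $\Omega$ and zero elsewhere. We require that the cubes cover $\Omega$ up to measure $1/k$.

On each cube $Q$, split the value of $z_k$ by Lemma 4.1. Let $\theta$ be 1-periodic, equal to $1-\vartheta$ on $(0,\vartheta)$ and to $-\vartheta$ on $(\vartheta,1)$. Let $\Theta$ be a periodic primitive of $\theta$, and let $\chi\in C_c^\infty(Q;[0,1])$. We add

$$\lambda\chi(x)\,\theta(n\tau'\cdot x)\,\tau\ \text{ to }q,\qquad n^{-1}\lambda'\chi(x)\,\Theta(n\tau'\cdot x)\ \text{ to }w.$$

The first term has divergence $\lambda\theta(n\tau'\cdot x)\,\tau\cdot\nabla\chi$. As $n\to\infty$, this tends to zero weakly in $L^2$, hence strongly in $V^*$. The second term tends to zero uniformly, and its gradient is $\lambda'\chi\theta\tau'+O(1/n)$. Note also that $z_k+\theta(z^+-z^-)\in\{z^+,z^-\}$.

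Take $\chi=1$ on a sufficiently large part of $Q$, and then take $n$ large. We obtain $q_k,w_k$ such that $\tilde z_k:=(\nabla y,q_k,\nabla w_k,\eta)$ satisfies $|\tilde z_k|\le|z|+2|z_k|+3$ and

$$\operatorname{div}q_k\to\operatorname{div}q\ \text{ in }V^*,\qquad w_k\rightharpoonup w\ \text{ in }V,\qquad\operatorname{dist}(\tilde z_k,Z)\to0\ \text{ in }L^2.$$

In particular, the functions $|\tilde z_k|^2$ are equi-integrable.

**Step 2** (Passage to regular points). Choose $Z$-valued simple functions $(a_k,m_k,b_k,\eta_k)$ whose $L^2$-distance from $\tilde z_k$ tends to zero. Lemma 2.3 (a) gives $y'_k,w'_k\in C_c^1(\Omega)$ and open sets $O_k$ with

$$y'_k\to y,\qquad w'_k-w_k\to0,\qquad|O_k|\to0,$$

such that $\nabla y'_k=a_k$ and $\nabla w'_k=b_k$ outside $O_k$. Apply Lemma 2.3 (b) to $y'_k$ and $O_k$ to obtain $\hat y_k\to y$. Since $a_k$ takes finitely many nonzero values, $|\nabla\hat y_k|$ has a positive lower bound. Put

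$$\hat q_k:=\nabla\hat y_k/|\nabla\hat y_k|,\qquad\hat\eta_k:=A(\nabla\hat y_k)\nabla w'_k.$$

Outside $O_k$ these fields equal $m_k$ and $\eta_k$. On $O_k$ they are bounded by $1$ and $2|\nabla w'_k|$. Equi-integrability gives $\hat q_k-q_k\to0$ and $\hat\eta_k\to\eta$ in $L^2$.

Thus $u_k:=-\operatorname{div}(\nabla\hat y_k+\hat q_k)$ is regular and converges to $-\operatorname{div}(\nabla y+q)$. Finally, $L_{u_k}(-\operatorname{div}\eta)=w'_k+o(1)\rightharpoonup w$. ∎

The choice $w=0$, $\eta=0$ is admissible at every point of $\mathbb K$. This gives the following consequence.

**Corollary 4.3.** The regular right-hand sides are dense in $V^*$.

## 5. The characterization in dimension at least three

Theorem 4.2 treats multipliers that are given by a pointwise relation. We realize the remaining part of the multiplier as the divergence of a current $\sigma$ in a network of small volume. In the next lemma, $R$ consists of perfect conductors, $G$ consists of resistors, and $D$ is an error set.

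**Lemma 5.1.** Let $d\ge3$ and let $\Omega$ be connected. Let $Y=(y,w)\in V^2$, $\mu\in V^*$ and $M\ge0$ satisfy

$$\langle\mu,\Phi(Y)\rangle\ge-M\qquad\forall\Phi\in\mathcal T.\tag{5.1}$$

For every $\delta>0$ there are $Y'=(y',w')\in V^2$, $\sigma\in L^2(\Omega)^d$ and disjoint measurable sets $R,G,D\subset\Omega$ of total measure less than $\delta$ such that

1. $\nabla Y'=\nabla Y$ and $\sigma=0$ outside $R\cup G\cup D$;
2. $\nabla Y'=0$ on $R$, while $\nabla y'=0$ and $\nabla w'=\sigma$ on $G$;
3. $\|\nabla y'\|_D^2\le\delta$, $\ \|\nabla w'\|_D^2\le M+\delta$ and $\|\sigma\|_D^2\le M+\delta$;
4. $\|\mu+\operatorname{div}\sigma\|_{V^*}\le\delta$.

*Proof.* We may assume $\delta<\min(1,|\Omega|)$.

**Step 1** (Electrodes). We claim that there are compactly supported Lipschitz maps $Y_k\to Y$ in $V^2$ with $|\{\nabla Y_k\ne\nabla Y\}|\to0$, and finite sums

$$\mu_k=\sum_{i\ge1}I_i\rho_{B_i}\to\mu\quad\text{in }V^*.$$

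Here the $B_i\Subset\Omega$ are disjoint balls whose total measure tends to zero, and $Y_k$ has a constant value $c_i=(s_i,t_i)$ on $B_i$. The dependence of these data on $k$ is suppressed.

By Lemma 2.3 (a) and a diagonal argument, it suffices to treat $Y\in C_c^1(\Omega)^2$ and $\mu\in C_c^\infty(\Omega)$. Consider the cubes $P_i$ of a grid of mesh $h$ that meet $\operatorname{supp}\mu$, with centres $x_i$. For $0<\vartheta<1/4$ put $B_i:=B_{\vartheta h}(x_i)$ and $I_i:=\int_{P_i}\mu\,dx$. For fixed $\vartheta$, the sums $\sum I_i\rho_{B_i}$ are bounded in $L^\infty$ and converge to $\mu$ in distributions as $h\to0$. Hence they converge in $V^*$.

Using a cutoff in $B_{2\vartheta h}(x_i)$, change $Y$ to the constant $Y(x_i)$ on $B_i$. This increases the Lipschitz constant by a bounded factor and changes $Y$ on a set of measure $O(\vartheta^d)$. Letting $h\to0$ and then $\vartheta\to0$ proves the claim.

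We add a ground electrode. Choose an open half-space $\Pi$ that meets $\Omega$, avoids $\operatorname{supp}Y_k$ and all $\overline{B_i}$, and satisfies $|\Pi\cap\Omega|<1/k$. Take a ball $B_0\Subset\Pi\cap\Omega$, and put $c_0:=(0,0)$ and $I_0:=-\sum_{i\ge1}I_i$. Apply (2.1) to $B_0$ and a ball in $\Pi\setminus\overline\Omega$. This gives a field $\sigma_0$, vanishing outside $\Pi$, with $-\operatorname{div}\sigma_0=-I_0\rho_{B_0}$ in $\Omega$.

**Step 2** (Choice of the currents). Fix $N\ge2(M+1)/\delta$ and define the cost

$$\ell\big((s,t),(s',t')\big):=N|s-s'|+(t'-t)^+.$$

Since $\sum_{i\ge0}I_i=0$, linear programming duality gives

$$\begin{aligned}&\min\Big\{\sum_{i,j}\pi_{ij}\ell(c_i,c_j):\ \pi\ge0,\ \sum_j(\pi_{ij}-\pi_{ji})=I_i\ \ \forall i\Big\}\\&\qquad=\max\Big\{-\sum_iI_i\varphi_i:\ \varphi_0=0,\ \varphi_j-\varphi_i\le\ell(c_i,c_j)\ \ \forall i,j\Big\}.\end{aligned}$$

For a maximizer $\varphi$ put $\Phi_k(c):=\min_i(\varphi_i+\ell(c_i,c))$. Then $\Phi_k(c_i)=\varphi_i$, $|\partial_1\Phi_k|\le N$ and $0\le\partial_2\Phi_k\le1$. The optimal value equals $-\langle\mu_k,\Phi_k(Y_k)\rangle$.

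By mollification and weak convergence in $V$, (5.1) also holds for $\Phi_k$. The functions $\Phi_k(Y_k)$ and $\Phi_k(Y)$ are bounded in $V$. Their difference tends to zero in $L^2$, hence weakly in $V$. Therefore the upper limit of the optimal values is at most $M$.

Put $D_0:=\{\nabla Y_k\ne\nabla Y\}$ and $R_0:=(\Pi\cap\Omega)\cup\bigcup_iB_i$. We fix $k$ so large that an optimal plan satisfies

$$\sum_{i,j}\pi_{ij}\ell(c_i,c_j)\le M+\delta/2,\tag{5.2}$$

and that $\|\mu_k-\mu\|\le\delta$, $|D_0\cup R_0|<\delta/2$ and $\|\nabla Y_k\|^2_{D_0}\le\delta/4$.

We start with $Y':=Y_k$, $\sigma:=\sigma_0$, $R:=R_0$, $G:=\emptyset$ and $D:=D_0\setminus R_0$. In the following steps, later assignments of points to $R$, $G$ or $D$ override earlier ones.

**Step 3** (Condensers). Given values $c\ne c'$ in $\mathbb R^2$ and a current $I>0$, we modify $Y'$ and $\sigma$ in a small ball $B_{4r}$. All balls in this construction are concentric. For $r'\in(r,2r)$, let $v$ be the continuous function that equals $1$ on $B_r$, vanishes outside $B_{r'}$ and is harmonic in the gap $B_{r'}\setminus\overline{B_r}$. Its Dirichlet integral tends to infinity as $r'\downarrow r$, and it is $O(r^{d-2})$ for $r'=2r$. For small $r$ we can therefore choose $r'$ such that

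$$\int|\nabla v|^2\,dx=I/|c-c'|.$$

Set $Y':=c'+(c-c')v$ on $B_{3r}$. On $B_{4r}\setminus B_{3r}$, interpolate to the previous map with Dirichlet energy $O(r^{d-2})$, and assign this shell to $D$. The *plates* $P:=B_r$ and $P':=B_{3r}\setminus\overline{B_{r'}}$ carry the values $c$ and $c'$, and we assign them to $R$.

In the gap put $\sigma:=|c-c'|\nabla v$. This radial field is divergence free and has total inward flux $I$. It extends to a bounded radial field on $B_{3r}$ whose extension by zero has negative divergence $I(\rho_P-\rho_{P'})$. We have

$$\|\sigma\|_{\rm gap}^2=\|\nabla Y'\|_{\rm gap}^2=I|c-c'|,\qquad\|\nabla y'\|^2_{\rm gap}\le I|s-s'|,\tag{5.3}$$

where $s,s'$ are the first components of $c,c'$.

For each pair with $\pi_{ij}>0$ put $c^*:=(s_i,\min(t_i,t_j))$. Install two condensers with current $\pi_{ij}$, one for $(c_i,c^*)$ and one for $(c^*,c_j)$. A condenser is omitted if its two values agree. All condensers lie in disjoint balls compactly contained in $\Omega\setminus\overline{R_0}$.

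For the first condenser, $c_i-c^*$ is a positive multiple of $(0,1)$. Thus $\nabla y'=0$ and $\nabla w'=\sigma$ in its gap, which we assign to $G$. The gap of the second condenser is assigned to $D$. We have $|c^*-c_j|\le\ell(c_i,c_j)$ and $|s_i-s_j|\le\ell(c_i,c_j)/N$. By (5.2) and (5.3), these gaps contribute at most $M+\delta/2$ to each of $\|\sigma\|_D^2$ and $\|\nabla w'\|_D^2$. They contribute at most $\delta/2$ to $\|\nabla y'\|_D^2$.

We choose the radii so small that the balls have total measure less than $\delta/4$ and the interpolation shells have total energy less than $\delta/8$.

**Step 4** (Wires). For each pair with $\pi_{ij}>0$ we connect $B_i$, the condensers and $B_j$ in series. Each connection joins two plates or electrodes $P_l,P_l'$ on which $Y'$ has the same value $\hat c_l$. It requires a field with negative divergence $\pi_{ij}(\rho_{P_l}-\rho_{P'_l})$.

Since $\Omega$ is connected and $d\ge3$, there are pairwise disjoint polygonal arcs $\Gamma_l\subset\Omega$ from $P_l$ to $P_l'$. Choose balls $\beta_l\subset P_l$ and $\beta'_l\subset P'_l$ around the endpoints such that the compact sets $K_l:=\Gamma_l\cup\overline{\beta_l}\cup\overline{\beta_l'}$ are pairwise disjoint. By (2.1), we add fields supported in $P_l$ and $P_l'$ that move the required charges to $\beta_l$ and $\beta'_l$. The Lipschitz map $Y'$ and the $L^2$-field $\sigma$ constructed so far are now fixed.

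Segments have zero capacity for $d\ge3$. Hence there are Lipschitz cutoffs $0\le\chi_l\le1$ that equal $1$ on a connected open neighbourhood $T_l$ of $\Gamma_l$ and have arbitrarily small norm in $V$. Their supports can be taken arbitrarily close to $\Gamma_l$. In particular, we take them pairwise disjoint and disjoint from all $K_{l'}$ with $l'\ne l$. Replace $Y'$ by

$$Y'+\sum_l\chi_l(\hat c_l-Y').$$

The new map is constant on each connected set $U_l:=\beta_l\cup T_l\cup\beta'_l$. We assign $U_l$ to $R$ and add the field (2.1) that carries the required current from $\beta_l$ to $\beta'_l$ within $U_l$.

The remaining parts of the supports of the $\chi_l$ are assigned to $D$. There, $\sigma$ is the previously fixed field. For suitable cutoffs, these parts therefore contribute less than $\delta/8$ to $\|\sigma\|_D^2$ and $\|\nabla Y'\|_D^2$, and the supports have total measure less than $\delta/4$.

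This proves assertions 1–3. The charges along each series connection telescope, so

$$-\operatorname{div}\sigma=\sum_{i,j}\pi_{ij}(\rho_{B_i}-\rho_{B_j})-I_0\rho_{B_0}=\mu_k.$$

This proves assertion 4. ∎

We can now prove the main result.

**Theorem 5.2.** Let $\Omega\subset\mathbb R^d$, $d\ge3$, be bounded, open and connected. Let $\bar u\in V^*$, $\bar y=S(\bar u)$ and $\bar\xi=\bar u+\Delta\bar y$. Then

$$\mathcal N_{\mathbb K}(\bar y,\bar\xi)=\bigcup_{q\in\mathcal Q(\bar u)}\{(\nu,w)\in V^*\times V:\Lambda_q(\nu,w)<\infty\},$$

and for every $g\in V^*$,

$$\partial F_g(\bar u)=\bigcup_{q\in\mathcal Q(\bar u)}\{w\in V:\Lambda_q(-\Delta w-g,w)=0\}.$$

*Proof.* The inclusions "$\subset$" are Theorem 3.3. Conversely, let $M:=\Lambda_q(\nu,w)<\infty$ and $g:=-\Delta w-\nu$. All limits below are taken as $\varepsilon\downarrow0$.

**Step 1** (The local part). The choice $\Phi(s,t)=t$ shows $E_q(w)\in L^1(\Omega)$. In particular, $\nabla w$ is parallel to $q$ on $\{\kappa=0\}$. Define

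$$\eta_\varepsilon:=\nabla w+1_{\{\kappa\ge\varepsilon\}}\frac{|q|^2\nabla w-(q\cdot\nabla w)q}{\kappa}\in L^2(\Omega)^d,\qquad D_\varepsilon:=\{0<\kappa<\varepsilon\}.$$

Then $|D_\varepsilon|\to0$. Outside $D_\varepsilon$, the quadruple $(\nabla\bar y,q,\nabla w,\eta_\varepsilon)$ lies in $Z$ where $\nabla\bar y\neq0$ and in $Z_1$ where $\nabla\bar y=0$. Moreover,

$$(\eta_\varepsilon-\nabla w)\cdot\nabla\bar y=0,\qquad0\le(\eta_\varepsilon-\nabla w)\cdot\nabla w\le E_q(w).$$

Hence $\mu:=g+\operatorname{div}\eta_\varepsilon=-\nu+\operatorname{div}(\eta_\varepsilon-\nabla w)$ satisfies (5.1) with $Y=(\bar y,w)$.

**Step 2** (The nonlocal part). Choose $\delta\le\varepsilon$ such that $\|\eta_\varepsilon\|_X\le\varepsilon$ whenever $|X|\le\delta$. Apply Lemma 5.1 and put

$$X:=R\cup G\cup D,\qquad q':=1_{\Omega\setminus X}\,q,\qquad\eta':=1_{\Omega\setminus X}\,\eta_\varepsilon+\sigma.$$

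Then $y'\to\bar y$ in $V$, $q'\to q$ in $L^2$, and $-\operatorname{div}\eta'\to g$ in $V^*$. The quadruple $(\nabla y',q',\nabla w',\eta')$ lies in $Z_0$ on $R$ and in $Z_1$ on $G$. Thus it lies in $\widehat Z$ outside $D':=D\cup(D_\varepsilon\setminus X)$. On $D_\varepsilon\setminus X$ we have $\eta'=\nabla w'=\nabla w$. Therefore

$$|D'|\to0,\qquad\limsup\|\nabla w'\|^2_{D'}\le M,\qquad\limsup\|\eta'\|^2_{D'}\le M.\tag{5.4}$$

**Step 3** (Removal of the error set). By Lemma 2.3 (a), there is $y''\in C^1_c(\Omega)$ with $\|y''-y'\|\le\varepsilon$ for which $\{\nabla y''\ne\nabla y'\}$ has arbitrarily small measure. Choose an open set $O\subset\Omega$ containing this set and $D'$. We can make $|O\setminus D'|$ so small that (5.4) also holds for $O$.

Apply Lemma 2.3 (b) to $y''$ and $O$ to obtain $\hat y$. On $O$ put $\hat q:=\nabla\hat y/|\nabla\hat y|$ and $\hat\eta:=A(\nabla\hat y)\nabla w'$. Elsewhere put $\hat q:=q'$ and $\hat\eta:=\eta'$. Now $(\nabla\hat y,\hat q,\nabla w',\hat\eta)\in\widehat Z$ a.e., and Theorem 4.2 gives

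$$(u_\varepsilon,g_\varepsilon,w')\in\mathcal G,\qquad u_\varepsilon:=-\operatorname{div}(\nabla\hat y+\hat q)\to\bar u,\qquad g_\varepsilon:=-\operatorname{div}\hat\eta.$$

**Step 4** (Passage to the limit). The field $\hat\eta-\eta'$ vanishes outside $O$, and $|\hat\eta|\le2|\nabla w'|$ on $O$. By (5.4), $\limsup\|\hat\eta-\eta'\|_\Omega\le3\sqrt M$. Since $|O|\to0$, we get $g_\varepsilon\rightharpoonup g$, with strong convergence if $M=0$.

Finally, $\|w'\|\le\|g_\varepsilon\|$ is bounded and $\nabla w'=\nabla w$ outside $X$. Thus $w'\rightharpoonup w$. Lemma 2.2 gives both inclusions "$\supset$". ∎

**Example 5.3.** Let $\bar u=0$ and $q=0$. Then $E_q=0$ and $\Lambda_q(\nu,w)\le\|\nu\|\,\|w\|$. Under the assumptions of Theorem 5.2, this shows

$$\mathcal N_{\mathbb K}(0,0)=H^{-1}(\Omega)\times H_0^1(\Omega).$$

Next, take disjoint balls $B_{2r}(x_1),B_{2r}(x_2)\subset\Omega$ and $0\le\psi\in C_c^\infty(B_r(0))$ with $\psi\ne0$. Put

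$$\psi_i:=\psi(\cdot-x_i),\qquad w:=\psi_1+\psi_2,\qquad g:=-2\Delta\psi_1.$$

Then $\nu=-\Delta w-g=\Delta\psi_1-\Delta\psi_2$ annihilates every $\Phi(0,w)$, so $\Lambda_0(\nu,w)=0$. Theorem 5.2 gives $w\in\partial F_g(0)$. The adjoint state has a bump at $x_2$, although $g$ vanishes there.

For $d=2$ we have $w\notin\partial F_g(0)$. Otherwise, Lemma 3.1 gives solutions $w_n\rightharpoonup w$ of (3.2) with $g_n=g$. By Fubini's theorem and Fatou's lemma, a subsequence is bounded in $H^1$ of some circle $\partial B_\varrho(x_2)$ with $r<\varrho<2r$. It therefore tends to zero uniformly on this circle. For $\varepsilon>0$ and large $n$, we may test (3.2) with $1_{B_\varrho(x_2)}(w_n-\varepsilon)^+$. This yields $w_n\le\varepsilon$ on $B_\varrho(x_2)$, and hence $\psi_2\le\varepsilon$, which is false for small $\varepsilon$. Thus the subdifferential formula does not extend to $d=2$.

## 6. Failure of directional differentiability

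Metric projections onto general convex sets need not be directionally differentiable, see [Shapiro, 1994]. We show that the same happens for (1.1). Thin rigid layers make difference quotients smaller, while Theorem 4.2 undoes this effect by an arbitrarily small perturbation. Baire's theorem lets us alternate between the two operations.

**Theorem 6.1.** Let $\Omega\subset\mathbb R^d$, $d\ge2$, be nonempty, bounded and open. For every $u$ in a dense subset of $V^*$ there is $h\in V^*$ such that $(S(u+th)-S(u))/t$ has no weak limit as $t\downarrow0$.

*Proof.* By Corollary 4.3, it suffices to find such points arbitrarily close to a regular point $u_0$.

**Step 1** (Choice of the direction). Let $y_0=S(u_0)$ and $q_0=\nabla y_0/|\nabla y_0|$. Since $d\ge2$, there is $w_0\in V$ whose gradient is not a.e. parallel to $q_0$. Put $\eta_0:=A(\nabla y_0)\nabla w_0$ and $h:=-\operatorname{div}\eta_0$. Then

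$$\|q_0\cdot\eta_0\|_\Omega^2=\|q_0\cdot\nabla w_0\|^2_\Omega<\|w_0\|^2\le\langle h,L_{u_0}h\rangle.$$

Choose $c_1<c_2$ strictly between the first and last quantities. If $u\to u_0$ and $q\in\mathcal Q(u)$, then $q\to q_0$ in measure. So for every sufficiently small open ball $U$ around $u_0$,

$$\|q\cdot\eta_0\|_\Omega^2<c_1\qquad\forall u\in U,\ q\in\mathcal Q(u).\tag{6.1}$$

Define

$$X_0:=\{u\in U:\ u\text{ is regular},\ \langle h,L_uh\rangle>c_2\},\qquad Q_t(u):=\frac{F_h(u+th)-F_h(u)}t,$$

and let $X$ be the closure of $X_0$. We have $u_0\in X_0$. By Lemma 2.1, $\lim_{t\downarrow0}Q_t(u)>c_2$ on $X_0$.

**Step 2** (Rigid layers). Let $u\in X_0$, $y=S(u)$, $q=\nabla y/|\nabla y|$ and $\vartheta\in(0,1)$. Let $\chi_k$ be the indicator function of $k^{-1}(\mathbb Z+s_k+(0,\vartheta))$. By averaging over $s_k\in(0,1)$, we can choose the shift such that $P_k:=\{\chi_k(y)=1\}$ has measure at most $\vartheta|\Omega|$. Put

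$$\beta_k(s):=\int_0^s\chi_k,\quad y_k:=y-\beta_k(y),\quad q_k:=1_{\Omega\setminus P_k}\,q,\quad u_k:=-\operatorname{div}(\nabla y_k+q_k).$$

Then $\nabla y_k=1_{\Omega\setminus P_k}\nabla y$ and $y_k=S(u_k)$. Moreover, $\sup_k\|u_k-u\|\to0$ as $\vartheta\to0$. We fix $\vartheta$ so small that all $u_k$ lie in $U$.

Let $A_k:=I$ on $P_k$ and $A_k:=A(\nabla y)$ elsewhere. Let $w_k\in V$ solve $-\operatorname{div}(A_k\nabla w_k)=h$. Since $A_k\le A(\nabla y)$, we have $\langle h,w_k\rangle\ge\langle h,L_uh\rangle>c_2$. Theorem 4.2 gives $(u_k,h,w_k)\in\mathcal G$. By the definition of $\mathcal G$, it follows that $u_k\in X$.

**Step 3** (Small difference quotients). Fix $k$, and let $v_t:=(S(u_k+th)-y_k)/t$ and $\tilde q_t\in\mathcal Q(u_k+th)$. Subtracting the state equations gives

$$\|v_t\|^2+\frac1t\int_\Omega(\tilde q_t-q_k)\cdot\nabla v_t\,dx=\langle h,v_t\rangle.$$

The integrand is non-negative by monotonicity, and it equals $|\nabla v_t|$ on $P_k$. Hence a weak accumulation point $\delta_k$ of $v_t$ as $t\downarrow0$ satisfies $\nabla\delta_k=0$ on $P_k$ and $\|\delta_k\|^2\le\langle h,\delta_k\rangle$.

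Along a subsequence, $\delta_k\rightharpoonup\delta$, and we also have $\beta_k(y)\rightharpoonup\vartheta y$ in $V$. All $2\times2$ minors of $\nabla(\beta_k(y),\delta_k)$ vanish. By the weak continuity of minors in the sense of distributions, $\nabla\delta$ is parallel to $q$. Consequently,

$$\|\delta\|^2\le\langle h,\delta\rangle=\int_\Omega\eta_0\cdot\nabla\delta\,dx\le\|q\cdot\eta_0\|_\Omega\,\|\delta\|.$$

Together with (6.1), this gives $\langle h,\delta\rangle<c_1$. Thus $\liminf_{t\downarrow0}Q_t(u_k)\le\langle h,\delta_k\rang<c_1$ for some $k$. Since $\vartheta$ can be arbitrarily small, the points with $\liminf_{t\downarrow0}Q_t<c_1$ are dense in $X$.

**Step 4** (Conclusion). For every $n$, the sets

$$\{u\in X:Q_t(u)>c_2\text{ for some }t\in(0,1/n)\},\qquad\{u\in X:Q_t(u)<c_1\text{ for some }t\in(0,1/n)\}$$

are open and dense in the complete metric space $X$. Baire's theorem gives a point $u\in X\subset\overline U$ that lies in all of them. At this point,

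$$\liminf_{t\downarrow0}Q_t(u)\le c_1<c_2\le\limsup_{t\downarrow0}Q_t(u).\qquad∎$$

## 7. Conclusion

On bounded connected open sets in dimension at least three, the functional $\Lambda_q$ determines both the limiting normal cone of $\mathbb K$ and the limiting subdifferentials of $\langle g,S(\cdot)\rangle$. Finiteness characterizes the first, and vanishing characterizes the second.

Two questions remain open. For $d=2$, Theorems 3.3 and 4.2 give upper and lower estimates, but we have no exact formula. Also, the right-hand sides in Theorem 6.1 are only known to lie in $H^{-1}(\Omega)$. The proof does not decide whether directional differentiability can fail at a point of $L^2(\Omega)$.
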